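# Almost Stable Roommates via Nested Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A roommates market may have no stable matching, so some blocking pairs may be unavoidable. We determine how many. For $n$ agents with strict preferences, the previous worst-case bounds known to us are $\Omega(n)$ and $O(n^2)$. We give a polynomial-time algorithm that always finds a matching with at most $n\log_2 n$ blocking pairs, and we construct markets in which every matching has $\Omega(n\log n)$. For preference lists of length at most $\Delta$, the answer is $\Theta(n\log\Delta)$. The algorithm parallels an idea in decentralized bandit learning: break a cycle of conflicts by delaying all of its participants but one. We also show that the minimum number of blocking pairs is NP-hard to approximate within $n^{1-\varepsilon}$. This raises the exponent $1/2$ of Abraham, Biró and Manlove to its optimal value.

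## 1 Introduction

Any theory of matching that goes beyond two-sided markets has to face the following question: *when stability is impossible, how close to it can a market always be brought?* The simplest such market is the roommates market of Gale and Shapley (1962), in which any two agents may form a pair. A stable matching need not exist there, and with uniformly random preferences it typically does not (Chin and Michelen, 2026).

A standard measure of instability is the number of blocking pairs (Eriksson and Häggström, 2008). Abraham, Biró and Manlove (2006) introduced the problem of minimizing this number for roommates, and their results leave two gaps.

The first concerns the size of the minimum. They bounded it in terms of the odd cycles of a stable partition, which places its worst case between order $n$ and order $n^2$. These bounds do not even decide whether the proportion of blocking pairs can always be made to vanish in a large market.

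The second concerns approximation. They proved hardness within a factor $n^{1/2-\varepsilon}$, whereas the known approximation factor is linear in the length of the preference lists (Biró, Manlove and McDermid, 2012).

We close both gaps. Our method bears some resemblance to the conflict-avoiding algorithm of Liu, Ruan, Mania and Jordan (2021) for bandit learning in two-sided markets. Their players consider only a *plausible set* of partners. This rule can cycle, so players are also *delayed* at random. Progress comes from the rounds in which all players but one are delayed and the remaining player follows its own preferences.

A delay of one round cannot end a cycle in a market that has no stable matching. In our algorithm, delays are persistent. When an odd cycle appears, all of its members but one keep their demands fixed. The remaining member, the *leader*, continues down its list and disregards conflicts with the others. The resulting group can later join a larger cycle, so delays become nested. Only a conflict between a leader and a member of its group can become a blocking pair, and leaders can be chosen so that each agent has at most $\log_2 n$ of them.

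**Theorem 1 (Informal main results).** *Consider roommates markets with $n$ agents and strict preferences.*

- *Every market has a matching with at most $n\log_2 n$ blocking pairs, and one can be found in polynomial time (Theorem 4).*
- *In some markets, every matching has $\Omega(n\log n)$ blocking pairs (Theorem 10).*
- *For every $\varepsilon>0$, approximating the minimum number of blocking pairs within $n^{1-\varepsilon}$ is NP-hard (Theorem 15).*

*Both negative results hold for complete preference lists.*

Section 2 fixes the model and Section 3 describes the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats unknown preferences and approximation. Section 7 reviews related work, and Section 8 discusses limitations and open questions.

## 2 Problem Setting

A *market* is a simple graph $G=(V,E)$ with $n\ge2$ agents, $m\ge1$ edges and maximum degree $\Delta$. Each agent $v$ strictly ranks its $d(v)$ incident edges. We write $r_v(e)\in\{1,\dots,d(v)\}$ for the rank of $e$, where rank $1$ is best. The lists are *complete* if $G$ is a complete graph.

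For a matching $M$, let $r_v(M)$ be the rank of the edge of $M$ at $v$, or $d(v)+1$ if $v$ is unmatched. An edge $e=uv$ is a *blocking pair* if
$$r_u(e)<r_u(M)\quad\text{and}\quad r_v(e)<r_v(M).$$
Let $\operatorname{bp}(M)$ be the number of blocking pairs, and let
$$\beta(G)=\min_M \operatorname{bp}(M).$$
Equivalently, $\beta(G)$ is the least number of edges whose deletion leaves a market with a stable matching.

The following observation transfers lower bounds to complete lists.

**Lemma 2 (Completion).** *Let $G'$ be obtained from $G$ by adding edges that both endpoints rank below all their original edges. Then $\beta(G')\ge\beta(G)$.*

*Proof.* Let $M$ be a matching of $G'$. An agent matched by an added edge prefers every original edge to it. Hence each pair that blocks $M\cap E$ in $G$ also blocks $M$ in $G'$. ∎

## 3 Algorithm: Conflict Avoidance with Nested Delays

The smallest market without a stable matching shows why short delays fail.

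**Example 3 (A cycle that survives random delays).** Consider the preferences
$$x:\ y\succ z,\qquad y:\ z\succ x,\qquad z:\ x\succ y.$$
If $y$ and $z$ are matched, then $xz$ blocks. Resolving this pair leaves $y$ alone, and the situation repeats regardless of timing. Suppose instead that $y$ and $z$ stand still while $x$ gives up on them. At the cost of one blocking pair, $x$ is free to seek a partner elsewhere.

In a larger market an outsider may later approach $y$ or $z$, so we must also be able to undo this arrangement. We organize this with the alternating trees and blossoms of Edmonds (1965a,b), using positions in preference lists in place of dual variables.

**Cutoffs.** Each agent $v$ has a cutoff $c_v\in\{1,\dots,d(v)+1\}$. An edge $e=uv$ is *plausible* if $r_u(e)\le c_u$ and $r_v(e)\le c_v$. It is a *conflict* if both inequalities are strict. If $c_v\le d(v)$, the edge of rank $c_v$ is the *marginal edge* of $v$. Otherwise $v$ is *exhausted* and has no marginal edge.

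**Groups.** We maintain a family $\mathcal L$ of subsets of $V$, called *groups*, any two of which are disjoint or nested. It contains all singletons. Each group $S$ has a leader $\ell(S)\in S$. The *children* of a non-singleton group are the maximal groups properly contained in it. Every non-singleton group $S$ has the following structure:

- Its children are $S_1,\dots,S_q$, where $q\ge3$ is odd.
- It has *ring edges* $e_1,\dots,e_q$, where $e_i$ joins $S_i$ to $S_{i+1}$ and indices are taken modulo $q$.
- Its leader is the leader of one of its largest children.
- It stores the value $\theta_S$ that $c_{\ell(S)}$ had when $S$ was formed.

The maximal groups are called *units*, and they partition $V$. Only the leader of a unit may change its cutoff. All other agents are *delayed*. The marginal edge of a unit is that of its leader, and a unit is exhausted if its leader is. The *unit graph* is the multigraph whose nodes are the units and whose edges are the plausible edges between distinct units.

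**Trees.** An *alternating tree* is a tree $T$ in the unit graph whose nodes are labelled *outer* or *inner*, such that every edge joins an outer unit to an inner unit and every inner unit has degree exactly two.

Given an outer unit $K$, root $T$ at $K$ and match each inner unit to the unique unit directly below it. This gives a matching $N_T(K)$ that covers every unit of $T$ except $K$.

The algorithm also maintains a matching $N$ in the unit graph. A unit is *unsettled* if it is neither covered by $N$ nor exhausted. During a phase, $N$ covers only units outside the tree.

---

**Algorithm 1** (Conflict avoidance with nested delays)

Start with all cutoffs equal to $1$, only singleton groups, and $N=\emptyset$.

While some unit is unsettled, begin a *phase* with $T$ consisting of that unit, labelled outer. Repeatedly apply the first applicable rule below until the phase ends.

1. **Finish.** If an outer unit $K$ is exhausted, add $N_T(K)$ to $N$ and end the phase. Otherwise, if a plausible edge $e$ joins an outer unit $K$ to a unit outside $T$ that is not covered by $N$, add $e$ and $N_T(K)$ to $N$ and end the phase.

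2. **Grow.** Suppose a plausible edge $e$ joins an outer unit to a unit $W$ outside $T$, and $f\in N$ joins $W$ to $K'$. Remove $f$ from $N$. Add $e$ and $f$ to $T$, with $W$ inner and $K'$ outer.

3. **Merge.** Suppose a plausible edge joins two distinct outer units. Together with their path in $T$, it forms an odd cycle. Create a group whose children and ring edges are the units and edges of this cycle. Contract the path in $T$ to this new unit and label it outer.

4. **Concede.** Suppose an outer unit $K$ has marginal edge $e=\ell(K)x$, where $x\in K$ or $r_x(e)\ge c_x$. Increase $c_{\ell(K)}$ by one.

5. Otherwise, use Lemma 6 to rearrange $T$ so that some inner unit $W$ has no marginal edge in $T$. Then do one of the following.
   - **Split**, if $W$ is not a singleton and $c_{\ell(W)}=\theta_W$. Remove $W$ from $\mathcal L$. The two tree edges at $W$ end in children $W_i$ and $W_j$. The odd ring of $W$ contains a path of even length from $W_i$ to $W_j$, of length zero if $i=j$. Substitute this path for $W$ in $T$, with labels inner, outer, …, inner. The remaining children are consecutive on the ring and even in number. Pair them by ring edges, and add these edges to $N$.
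   - **Demand**, in every other case. Decrease $c_{\ell(W)}$ by one.

When no unit is unsettled, extend $N$ to a matching $M$ of $G$ as in Lemma 9, and return $M$.

---

Rule 4 is the conflict-avoidance rule: a leader lowers its standard only when this creates no conflict outside its own unit.

## 4 Arbitrary Preferences

This section proves the upper bound, with no assumption on the market.

**Theorem 4 (Few blocking pairs).** *Algorithm 1 runs in polynomial time. The blocking pairs of its output $M$ can each be assigned to one of their two members so that no agent is assigned more than $\log_2 n$ pairs. Moreover,*
$$\operatorname{bp}(M)\le n\cdot\min\{\log_2 n,\ \log_2\Delta+2\}.$$

Deleting the blocking pairs makes $M$ stable, which gives the following consequence.

**Corollary 5.** *In every market, each agent can strike at most $\log_2 n$ names from its list so that the market of remaining mutually acceptable pairs has a stable matching.*

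**Proof sketch.** We first show that some rule always applies (Lemma 6). Next we show that every conflict joins a leader to a member of its group (Lemma 7). Within a phase, each cutoff first decreases and then increases, which gives termination (Lemma 8). In the output, every blocking pair is a conflict (Lemma 9). Finally, along the chain of groups containing a given agent, the size more than doubles whenever the leader changes.

The first lemma takes the place of the dual update in Edmonds's algorithm. Ordinal preferences have no common scale on which all cutoffs could move together, so we look for a single unit that can move.

**Lemma 6 (Exchange).** *Suppose that Rules 1–4 do not apply. Then one can find, in polynomial time, an alternating tree with the same units and labels as $T$, and an inner unit $W$ that is exhausted or whose marginal edge is not in that tree.*

*Proof.* Let $K$ be an outer unit. Since Rule 1 does not apply, $K$ has a marginal edge $e_K=\ell(K)x$. Since Rule 4 does not apply, $x\notin K$ and $r_x(e_K)<c_x$. Thus $e_K$ is plausible. Since Rules 1–3 do not apply, $x$ lies in an inner unit $W(K)$. The strict inequality at $x$ shows that $e_K$ is not the marginal edge of $W(K)$.

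We may assume that every inner unit $W$ has a marginal edge $g_W$ and that $g_W\in T$, since otherwise we are done. Let $h(W)$ be the outer end of $g_W$. The map $K\mapsto h(W(K))$ on the outer units has a cycle $K_1,\dots,K_p$, where $p\ge1$. Put $W_i=W(K_i)$. These inner units are distinct, because the units $h(W_i)=K_{i+1}$ are distinct. Hence the $2p$ edges $e_{K_i},g_{W_i}$ form a cycle in the unit graph. For $p=1$ this cycle consists of two parallel edges.

Process $i=1,\dots,p$ in order. If $e_{K_i}$ is not in the current tree, add it. This closes a unique cycle, which contains exactly one of the two old tree edges at $W_i$. Delete that edge. The result is an alternating tree in which the edges at all other inner units are unchanged. If the deleted edge is $g_{W_i}$, stop and return $W_i$.

If we never stopped, the final tree would contain all the edges $e_{K_i}$ and $g_{W_i}$. This is impossible, since they form a cycle. ∎

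Say that a group $S$ *excuses* an edge if the edge joins $\ell(S)$ to another member of $S$.

**Lemma 7 (Invariants).** *The following hold throughout the algorithm.*

1. *In every non-singleton group $S$, each agent other than $\ell(S)$ has the cutoff it had when $S$ was formed, and $c_{\ell(S)}\ge\theta_S$.*
2. *All cutoffs are in range. All ring edges and all edges of $N$ and $T$ are plausible. During a phase, $T$ is an alternating tree and $N$ is a matching of units outside $T$.*
3. *Every conflict is excused by some group.*

*Proof.* Initially there are no ring edges and no conflicts, so the claims hold. We check that each step preserves them.

(1) Only units are ever split. Thus, while a group exists, the groups inside it do not change.

Suppose the leader $v$ of a unit $U$ changes its cutoff, and let $S$ be a non-singleton group containing $v$. Leaders are inherited from children, so $v=\ell(S)$. An increase of $c_v$ clearly preserves the claim. A decrease occurs only if $c_v>\theta_U$. Moreover $\theta_U\ge\theta_S$, because either $S=U$ or the claim held for $S$ when $U$ was formed. So a decrease preserves the claim too.

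(2) Ring edges are plausible when their group is formed, and they remain so by (1). Finish, Grow and Split therefore use only plausible edges, and they preserve the required structure by construction.

In Merge, every inner unit on the contracted path has both of its tree edges on that path. The remaining tree edges at the new outer unit thus lead to inner units, whose degrees are unchanged.

Concede is applied to an agent that is not exhausted, and it keeps all plausible edges plausible.

Before Demand we have $c_{\ell(W)}\ge2$. Indeed, either $c_{\ell(W)}>\theta_W\ge1$, or $W$ is a singleton with two plausible edges. Demand can destroy the plausibility of the marginal edge of $W$ only. This edge is not in $T$ by the choice of $W$, and it is not in $N$ because $N$ does not cover $W$.

(3) Only Concede can create a conflict, and the only possible new conflict is the old marginal edge $e=\ell(K)x$. If $e$ becomes a conflict, then $r_x(e)<c_x$. The rule then requires $x\in K$, so $K$ excuses $e$.

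Only Split removes a group. When $W$ is split, (1) and the condition $c_{\ell(W)}=\theta_W$ show that all cutoffs in $W$ equal their values at the formation of $W$. A conflict inside $W$ was therefore also a conflict just before $W$ was formed. Some group excused it then. That group lies inside a child of $W$, since the children were units at that time, and so it is still present. ∎

The next lemma shows that undoing delays cannot lead to cycling.

**Lemma 8 (Termination).** *There are at most $n$ phases, each consisting of $O(m+n)$ steps.*

*Proof.* Fix a phase, and call an agent outer if it lies in an outer unit. An outer agent remains outer until the phase ends. A cutoff $c_v$ decreases only while $v$ is not outer, and increases only while $v$ is outer. Thus it changes at most $2d(v)$ times, and there are at most $4m$ Concede and Demand steps.

Each Grow or Merge creates a new outer agent, so there are at most $n$ of these steps. Groups formed during the phase consist of outer agents and are not split in that phase. Each Split therefore removes one of the fewer than $n$ non-singleton groups present at the start of the phase.

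It remains to count phases. The units outside $T$ that are not covered by $N$ do not change during a phase, except that Finish may cover one of them. After Finish, every unit of $T$ is covered or exhausted. Hence each phase reduces the number of unsettled units, which is initially at most $n$. ∎

We now pass from units to agents.

**Lemma 9 (Output).** *At termination, $N$ extends in polynomial time to a matching $M$ of $G$ in which every blocking pair is a conflict.*

*Proof.* We claim that for every group $S$ and every $v\in S$, the set $S\setminus\{v\}$ has a perfect matching made of ring edges. This is trivial for singletons. Otherwise, number the children cyclically so that $v\in S_1$, and take the edges $e_2,e_4,\dots,e_{q-1}$. They cover exactly one agent in each of $S_2,\dots,S_q$. Apply induction to each of these children with its covered agent, and to $S_1$ with $v$.

Apply the claim to every unit. If $N$ covers the unit, let $v$ be its endpoint of the edge of $N$. Otherwise let $v$ be its leader, which is exhausted. Together with $N$, these matchings form a matching $M$.

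All edges of $M$ are plausible and all unmatched agents are exhausted, so $r_v(M)\le c_v$ for every $v$. If $e=uv$ blocks $M$, it follows that $r_u(e)<c_u$ and $r_v(e)<c_v$. ∎

*Proof of Theorem 4.* Each step takes polynomial time, so the running time follows from Lemma 8.

For each agent $v$, let $S_v$ be the largest group led by $v$ at termination. By Lemmas 7 and 9, every blocking pair can be written as $vx$ with $x\in S_v\setminus\{v\}$. Assign this pair to $x$.

Suppose $S_v\subsetneq S_w$. Then $S_v$ is a child of a group $P\subseteq S_w$, and $\ell(P)\ne v$ by the maximality of $S_v$. So $P$ has another child at least as large as $S_v$, as well as a third child. Therefore
$$S_v\subsetneq S_w\quad\Longrightarrow\quad |S_w|>2|S_v|. \tag{1}$$

For a fixed $x$, the sets $S_v$ with $x\in S_v$ and $v\neq x$ are distinct and form a chain. The smallest has at least two members, so by (1) the $j$-th has at least $2^j$. Thus $x$ is assigned at most $\log_2n$ pairs, and $\operatorname{bp}(M)\le n\log_2 n$.

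For the same reason, at most $n\log_2\Delta$ blocking pairs $vx$ have $|S_v|\le\Delta$. For each $j\ge0$, the sets $S_v$ with size in $(2^j\Delta,2^{j+1}\Delta]$ are pairwise disjoint by (1). Hence at most $\sum_{j\ge0} n/(2^j\Delta)=2n/\Delta$ agents $v$ have $|S_v|>\Delta$. These agents lie in at most $2n$ edges. ∎

## 5 Nested Cyclic Preferences

We now show that the logarithm in Theorem 4 is necessary. The construction repeats Example 3 at every scale.

The market $G_k$ has agent set $\mathbb Z_3^k$ and complete lists. The *level* of a pair $x\ne y$ is the largest $j$ with $x_j\ne y_j$. For a pair of level $j$, define the score
$$u_x(y)=\begin{cases}+j&\text{if } y_j=x_j+1,\\ -j&\text{if } y_j=x_j-1.\end{cases}$$
Thus $u_y(x)=-u_x(y)$. Each agent ranks the others by decreasing score, breaking ties arbitrarily.

**Theorem 10 (Unavoidable blocking pairs).** *With $n=3^k$,*
$$\beta(G_k)\ \ge\ \frac n6\left(1-k^{-3/2}\right)\left(\frac k2-3\log_3k-2\right)=\left(\frac1{12}-o(1)\right)n\log_3 n .$$

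**Corollary 11 (Worst-case instability).** *For $2\le\Delta<n$, the maximum of $\beta(G)$ over markets with $n$ agents and lists of length at most $\Delta$ is $\Theta(n\log\Delta)$. Over markets with complete lists it is $\Theta(n\log n)$.*

Fix a matching $M$ of $G_k$ and put $B=\operatorname{bp}(M)$. Let $U(x)$ be the score that $x$ gives its partner, with $U(x)=-(k+1)$ if $x$ is unmatched. A *$j$-block* is a set of $3^j$ agents obtained by fixing coordinates $j+1,\dots,k$.

The first lemma says that parity forces some agents to do badly at every scale.

**Lemma 12 (Agents with low scores).** *For $1\le j\le k$, at least $3^{k-j}/2$ agents $y$ have $U(y)<-j$.*

*Proof.* Each of the $3^{k-j}$ different $j$-blocks has odd size, so it contains an agent that is not matched within the block. This agent has $|U|>j$. Each agent with $U>j$ has a partner with $U<-j$, so at least half of the agents with $|U|>j$ have $U<-j$. ∎

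The second says that, unless $B$ is large, few agents of any one block can do well outside it.

**Lemma 13 (Agents with high scores).** *For $1\le j\le k$, each $(j-1)$-block $X$ contains at most $k(1+\sqrt{2B})$ agents with $U\ge j$.*

*Proof.* Fix $i\ge j$, and suppose that $q\ge1$ members of $X$ have $U=i$. Their partners all have $U=-i$ and agree in coordinates $i,\dots,k$. Any two of these partners form a pair of level below $i$. They therefore give each other scores above $-i$, and so they block. Hence $\binom q2\le B$, which gives $q\le1+\sqrt{2B}$. Now sum over $i$. ∎

*Proof of Theorem 10.* If $B\ge nk$ there is nothing to prove. Otherwise,
$$k(1+\sqrt{2B})\le3k^{3/2}\sqrt n .$$
Consider an integer $j$ with $k/2+3\log_3k+2\le j\le k$. Then $3^{j-1}\ge3k^3\sqrt n$. By Lemma 13, at least a fraction $1-k^{-3/2}$ of every $(j-1)$-block has $U<j$.

Let $y$ satisfy $U(y)<-j$. Let $X$ be the $(j-1)$-block given by $x_j=y_j-1$ and $x_i=y_i$ for $i>j$. Every $x\in X$ has $u_x(y)=j$ and $u_y(x)=-j>U(y)$. Thus $xy$ blocks whenever $U(x)<j$.

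No pair is counted twice, since $y$ is the endpoint that gives the negative score. By Lemma 12, the number of blocking pairs of level $j$ is at least
$$\frac{3^{k-j}}2\cdot3^{j-1}\left(1-k^{-3/2}\right)=\frac n6\left(1-k^{-3/2}\right).$$
There are at least $k/2-3\log_3k-2$ admissible values of $j$, and pairs of different levels are distinct. ∎

*Proof of Corollary 11.* The upper bounds follow from Theorem 4. For the lower bound, let $k=\lfloor\log_3(\Delta+1)\rfloor$. Take $\lfloor n/3^k\rfloor$ disjoint copies of $G_k$, which contain at least $n/2$ agents, and leave the other agents isolated. Theorem 10 gives the claim once $\Delta$ exceeds an absolute constant. For smaller $\Delta$, use $\lfloor n/3\rfloor$ copies of Example 3. For complete lists, take $\Delta=n-1$ and apply Lemma 2. ∎

## 6 Learning and Approximation

Theorem 4 assumes known preferences, and its guarantee is absolute rather than relative to $\beta(G)$. We now examine both restrictions.

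### 6.1 A positive result for unknown preferences

Suppose a platform selects a matching in each of $H\ge2$ rounds. When an edge $e$ is selected, the platform observes a reward in $[0,1]$ for each endpoint $v$. For each $(v,e)$ these rewards are i.i.d. with unknown mean $\mu_v(e)$. Agents prefer higher means, and any two means of the same agent differ by at least $\gamma>0$.

The platform ranks each agent's edges by the upper confidence bounds
$$\mathrm{UCB}_v(e)=\widehat\mu_v(e)+\sqrt{(\ln H)/s_e},$$
where $\widehat\mu_v(e)$ is the empirical mean and $s_e$ counts previous selections of $e$. The bound is $+\infty$ when $s_e=0$, and ties are broken arbitrarily. The platform selects the output of Algorithm 1 for these rankings.

**Proposition 14 (Learning an almost stable matching).** *The expected number of rounds in which the selected matching has more than $n\log_2n$ blocking pairs under the true preferences is at most $m(4\gamma^{-2}\ln H+5)$.*

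As in Liu, Mania and Jordan (2020) and Liu et al. (2021), each bad round is charged to a ranking mistake on a selected edge. Here no stable matching needs to exist. The proof is in Appendix A.

### 6.2 A negative result

The value $\beta(G)$ can be approximated within a factor $O(\Delta)$, and hence $O(n)$ (Biró, Manlove and McDermid, 2012). The exponent of $n$ cannot be improved unless P = NP.

**Theorem 15 (Hardness of approximation).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\beta(G)$ within a factor $n^{1-\varepsilon}$. This holds even when $n$ is even and all lists are strict and complete.*

The main ingredient is a chain of $L$ copies of Example 3 that is attached to all agents of another market. The chain contributes no blocking pairs if those agents are perfectly matched among themselves. Otherwise it contributes at least $L$, however many agents are left over. One chain serves all agents, so the size of the construction is linear in $L$. The proof is in Appendix B.

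## 7 Related Work

Irving (1985) gave a polynomial-time test for the existence of a stable roommates matching. Tan (1991) identified the obstruction as the odd cycles of a stable partition. If there are $\kappa$ such cycles, the bounds of Abraham, Biró and Manlove (2006) place $\beta(G)$ between order $\kappa$ and order $\kappa\Delta$. Theirs is the work closest to ours. Since $\kappa$ can be linear in $n$, their upper bound is of order $n\Delta$ in the worst case, which Theorem 4 replaces by $n\log\Delta$.

The same authors proved hardness within $n^{1/2-\varepsilon}$ for strict preferences, and within $n^{1-\varepsilon}$ when ties are allowed. The former is still the bound quoted by Chang and Chatterjee (2026). Biró, Manlove and Mittal (2010) obtained the factor $n^{1-\varepsilon}$ for two-sided markets in which the matching must have maximum size. The first half of our reduction follows their approach of amplifying blocking pairs under a size constraint. The chain of triangles is what removes that constraint.

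Glitzner and Manlove (2026) study the largest number of blocking pairs containing any one agent. To our recollection they use nested triangles for a logarithmic lower bound on that quantity. Our scores make a single badly matched agent block with a constant fraction of a block at each of many scales, which is what gives a superlinear total.

Paths to stability were established by Roth and Vande Vate (1990) and Abeledo and Rothblum (1995) for two-sided markets, and by Diamantoudi, Miyagawa and Xue (2004) for roommates markets that have a stable matching. Liu et al. (2021) use random delays to make learning agents follow such paths. In two-sided markets, almost stability has also been used to save communication (Floréen et al., 2010; Ostrovsky and Rosenbaum, 2015; Chang and Chatterjee, 2026).

Several of our tools are classical. Grow, Merge, Split and the extension step in Lemma 9 come from Edmonds (1965a,b), and $c_{\ell(S)}-\theta_S$ plays the role of the dual variable of a maximal blossom. The cycle in Lemma 6 is analogous to a rotation (Irving, 1985). The doubling argument is the usual one for union by size and heavy paths (Sleator and Tarjan, 1983). Our contribution is an ordinal version of the blossom method in which one agent bears the entire adjustment of a blossom.

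## 8 Discussion

**Persistent delays.** With Liu et al. (2021) we share a restriction to plausible partners and the principle of letting one agent move while the others wait. Their algorithm is decentralized and chooses who waits at random. Ours is centralized and chooses by group size. This choice matters for the proof: if leaders could come from smallest children, a chain of groups could excuse order $n^2$ edges.

**Distribution of blocking pairs.** Theorem 4 assigns few pairs to each agent, but a leader may belong to many. This is unavoidable. Let $n$ be odd, and let agent $i\in\mathbb Z_n$ rank the others as $i+1,i+2,\dots$. Some agent is unmatched, and by symmetry we may call it $0$. It blocks with every other unmatched agent. It also blocks with $j$ for every matched pair $\{i,j\}$ with $0<i<j<n$. Hence it lies in at least $(n-1)/2$ blocking pairs.

**Conclusion and open questions.** The worst-case number of unavoidable blocking pairs is $\Theta(n\log n)$. With complete lists, the worst-case proportion is therefore $\Theta((\log n)/n)$. Two questions remain.

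1. *The leading constant.* Does the worst case divided by $n\log n$ converge, and to what value?
2. *Decentralization.* Can agents with independent random delays, and no explicit groups, reach a matching with $O(n\log n)$ blocking pairs in polynomial time?

## Appendix A. Proof of Proposition 14

Let $\mathcal E$ be the event that, for every $(v,e)$ and every $1\le s\le H$, the average of the first $s$ rewards is within $\sqrt{(\ln H)/s}$ of $\mu_v(e)$. Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le 2m\cdot H\cdot2H^{-2}=4m/H.$$
Thus $\mathcal E^c$ contributes at most $4m$ bad rounds in expectation.

Assume $\mathcal E$, and consider a round with more than $n\log_2n$ true blocking pairs. By Theorem 4, one of them, say $e$, does not block under the UCB rankings. Some endpoint $v$ of $e$ is then matched by an edge $f$ with
$$\mathrm{UCB}_v(f)\ge\mathrm{UCB}_v(e)\ge\mu_v(e)\ge\mu_v(f)+\gamma .$$
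On $\mathcal E$ this forces $s_f\le4\gamma^{-2}\ln H$. The round increases $s_f$, so each edge $f$ accounts for at most $4\gamma^{-2}\ln H+1$ such rounds. Summing over edges completes the proof. ∎

## Appendix B. Proof of Theorem 15

We reduce from 3-SAT. Take a formula with $\nu$ clauses, each having three literals on distinct variables. Put $a=\lceil2/\varepsilon\rceil$ and $L=\nu^a$.

**The base market.** For each clause, create two agents $s,t$. For each of its three literals, join them by a separate path
$$s,\ p_1,\ q_1,\ p_2,\ q_2,\ \dots,\ p_L,\ q_L,\ t .$$
Whenever two paths represent complementary literals, add a *link* between their agents $q_i$ for every $i=1,\dots,L$. The preferences are as follows:

- Agent $p_i$ ranks its predecessor on the path first and $q_i$ second.
- Agent $q_i$ ranks $p_i$ first, then its links in any order, and then its successor on the path.
- Agents $s$ and $t$ rank their neighbors arbitrarily.

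The agents of types $p$ and $t$ form an independent set containing exactly half of the base agents. A perfect matching of the base therefore uses no link. In each clause, $s$ is matched into one path, which forces the edges $sp_1,q_1p_2,\dots,q_Lt$. Call this path *selected*. On the other two paths the edges $p_iq_i$ are forced. Conversely, every choice of one path per clause gives a perfect matching.

On a selected path every $p_i$ has its first choice, and on an unselected path every $q_i$ does. So the only path edges that can block are the two unused edges at each $s$. A link blocks exactly when both of its paths are selected. We obtain two facts.

- If the formula is satisfiable, selecting a true literal in each clause gives a perfect matching of the base with at most $2\nu$ blocking pairs.
- If it is unsatisfiable, every selection contains complementary literals, so every perfect matching of the base has at least $L$ blocking pairs.

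**The chain.** Add agents $w_i,x_i,y_i,z_i$ for $i=1,\dots,L$, and call $\{x_i,y_i,z_i\}$ triangle $i$. Every base agent appends $w_1\succ\dots\succ w_L$ to the end of its list. The triangle agents have the lists
$$\begin{aligned}
x_i&:\ w_i\succ y_i\succ z_i\succ w_{i+1}\succ\dots\succ w_L,\\
y_i&:\ z_i\succ x_i\succ w_{i+1}\succ\dots\succ w_L,\\
z_i&:\ x_i\succ y_i\succ w_{i+1}\succ\dots\succ w_L.
\end{aligned}$$
Agent $w_i$ ranks all base agents and all members of triangles $1,\dots,i-1$ in any order, followed by $x_i$. Call the resulting market $G$. Its number of agents is $n=\nu(6L+2)+4L$, which is even and at most $12\nu L$.

**Satisfiable formulas.** Extend the base matching above by all edges $w_ix_i$ and $y_iz_i$. Each $x_i$ has its first choice, and every other neighbor of $w_i$ prefers its own partner to $w_i$. So no new edge blocks. This gives a perfect matching of $G$ with at most $2\nu$ blocking pairs.

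**Unsatisfiable formulas.** Let $M$ be any matching of $G$. If it matches the base agents perfectly among themselves, it has at least $L$ blocking pairs. Otherwise some base agent $b$ is not matched within the base. We find one blocking pair for each $i=1,\dots,L$.

*Case 1: $w_ix_i\notin M$.* Some member $v$ of triangle $i$ is not matched within that triangle. It prefers both other members to its outcome. Let $v'$ be the member whose favorite within the triangle is $v$. Since $w_ix_i\notin M$, agent $v'$ prefers $v$ to its own outcome. Thus $vv'$ blocks.

*Case 2: $w_ix_i\in M$.* From each of the triangles $1,\dots,i-1$, choose a member that is not matched within its triangle. Together with $b$, these are $i$ agents whose partners, if any, are among $w_1,\dots,w_L$. At most $i-1$ of them are matched to $w_1,\dots,w_{i-1}$, and none is matched to $w_i$. So one of them, $v$, is unmatched or matched to some $w_j$ with $j>i$. Then $v$ prefers $w_i$ to its outcome, and $w_i$ prefers $v$ to $x_i$. Thus $vw_i$ blocks.

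The pairs found for different $i$ are distinct, so $\beta(G)\ge L$.

**Complete lists and the gap.** Append all missing pairs to the ends of the lists. In the satisfiable case our matching is perfect, so none of the added pairs blocks it, and $\beta\le2\nu$. In the unsatisfiable case, Lemma 2 preserves the bound $\beta\ge L$. Since $\varepsilon a\ge2$,
$$2\nu\cdot n^{1-\varepsilon}\le24\,\nu^{1+(a+1)(1-\varepsilon)}\le24\,\nu^{a-\varepsilon}<L$$
for all sufficiently large $\nu$. An $n^{1-\varepsilon}$-approximation would therefore decide satisfiability. For fixed $\varepsilon$, the construction takes polynomial time. ∎
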